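# When Does Estimate-Then-Optimize Win? A Sharp Analytical Comparison for The Big Data Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare Estimate-Then-Optimize (ETO) with Integrated-Learning-Optimization (ILO) & Direct Policy Optimization (DPO) for the newsvendor with well-specified linear demand, when the sample size $n$ and dimension $p$ satisfy $n/p\to\delta>1$. Qiao and Murthy derived the limiting regrets for Gaussian features and observed numerically that ETO is better. We extend their limits to Gaussian location-scale mixtures. On a subclass that includes Gaussian and multivariate-$t$ features, we prove that ETO is strictly better for every $\delta$ and every cost ratio. For Gaussian features, we find the exact fraction of the data that ETO needs to match ILO at all cost ratios. For general mixtures the ranking can reverse, although the model remains well-specified. The supremum of the ratio of ETO's regret to ILO's is exactly $e^{\kappa^2/2}$, where $\kappa$ is the normal quantile of the critical ratio. The matching upper bound holds in finite samples for every full-rank design, up to an $O(1/(n-p))$ term.

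## 1 Introduction

A manager who holds demand data with many features can fit a demand model and then order optimally for it. Alternatively, the manager can train the ordering rule directly on inventory costs [2, 3]. Which choice costs less out of sample? When the model is correct and the dimension is fixed, theory favors the first [4, 5]. Those results do not cover datasets in which the number of features is comparable to the number of observations.

Qiao and Murthy [1] take up this regime for the newsvendor. Their main theorem gives the limiting regret of ETO in closed form, and that of ILO & DPO through a scalar min-max problem, assuming Gaussian features. The theorem does not order the two limits. The superiority of ETO is reported from numerical solutions for $n/p\in(1,5)$, and elliptical features are suggested as an extension.

Related results do not settle the comparison either. ILO is a linear quantile regression, whose high-dimensional coverage bias is analyzed in [6] for small $p/n$ and corrected in [7]. Robust regression with elliptical features is treated in [8], and with mixtures, by the replica method, in [9]. Under Gaussian features and noise, least squares has the smallest coefficient error among convex M-estimators [10]. Newsvendor cost, however, also depends on the safety stock, and ETO's safety stock ignores estimation error. In particular, ETO is not the optimal equivariant rule studied in [11]. A rule with worse coefficients and a better safety stock could beat it.

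Can ILO be such a rule? We show that the answer depends on the features. Theorem 1 extends the characterization in [1] to Gaussian location-scale mixtures. Theorem 3 proves that ILO loses whenever the mean of the features does not vary with their scale, and gives the sharp margin in the setting of [1]. Theorem 4 shows that ILO can win without this condition, and identifies exactly the largest factor by which it can do so. Theorem 1 follows the established route of the Convex Gaussian Min-max Theorem (CGMT) [12, 13]. The two comparison theorems are our main contributions.

## 2 The Newsvendor Model & the Approaches Compared

Demand depends on features $\boldsymbol X\in\mathbb R^p$ through
$$D=\theta_0^*+\boldsymbol\theta^{*\top}\boldsymbol X+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2)\text{ independent of }\boldsymbol X,\tag{1}$$
and $n$ independent copies $(\boldsymbol X_i,D_i)$ are observed. Ordering $w$ units costs $L(w-D)$, where $L(y)=hy^++b(-y)^+$ and $b,h>0$. Put $\tau=b/(b+h)$ and $\kappa=\Phi^{-1}(\tau)$. The approaches below are those of [1], without regularization.

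**Estimate-Then-Optimize (ETO):** Let $(\hat\theta_0,\hat{\boldsymbol\theta})$ be the least-squares fit, and let $\hat\sigma^2$ be the residual sum of squares divided by $n-p$. ETO orders
$$w(\boldsymbol X)=\hat\theta_0+\hat{\boldsymbol\theta}^\top\boldsymbol X+\hat\sigma\kappa.\tag{2}$$

**Direct Policy Optimization (DPO):** DPO orders $\theta_0+\boldsymbol\theta^\top\boldsymbol X$, with coefficients solving
$$\min_{\theta_0\in\mathbb R,\,\boldsymbol\theta\in\mathbb R^p}\ \frac1n\sum_{i=1}^nL(\theta_0+\boldsymbol\theta^\top\boldsymbol X_i-D_i).\tag{3}$$

**Integrated-Learning-Optimization (ILO):** ILO chooses all the parameters in (2) to minimize the in-sample cost. The intercept absorbs the safety stock, so ILO also solves (3). Every statement about ILO below therefore covers DPO.

## 3 Sharp Regret Characterizations Beyond Gaussian Features

How much do the regrets depend on the distribution of the features? We let $n,p\to\infty$ with $n/p\to\delta\in(1,\infty)$ in the following model.

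**Assumption 1.** $\boldsymbol X$ is an invertible affine image of $(\boldsymbol V,R\boldsymbol G)$, where $\boldsymbol G\sim\mathcal N(\boldsymbol 0,\mathbf I_{p-k})$ is independent of $(\boldsymbol V,R)\in\mathbb R^k\times[0,\infty)$. The integer $k\ge0$ and the law of $(\boldsymbol V,R)$ are fixed. With $\boldsymbol U=(1,\boldsymbol V)$, the matrix $E[\boldsymbol U\boldsymbol U^\top]$ is finite and nonsingular, $E[R^2]<\infty$, and $P(R>0)>1/\delta$.

The case $k=0$, $R=1$ gives *Gaussian features*, as in [1]. The case $k=0$ with random $R$ gives elliptical Gaussian scale mixtures, such as the multivariate $t$ with more than two degrees of freedom. The vector $\boldsymbol V$ holds a few arbitrary features, such as market-segment indicators, on which the scale of the others may depend.

The *regret* $\mathcal R_n$ of a fitted rule is its expected cost on a fresh observation, given the data, minus the oracle cost $(b+h)\sigma\phi(\kappa)$. Let $Z,Z_1,Z_2$ be standard normal variables, independent of each other and of $(\boldsymbol V,R)$. Define
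$$\ell(\mu,s):=E[L(\mu+sZ)],\qquad \psi(y;\lambda):=\max_{u\in[-b,h]}\{uy-\lambda u^2/2\},$$
$$Y:=\boldsymbol\beta^\top\boldsymbol U+\alpha RZ_1-Z_2,\qquad J(\boldsymbol\beta,\alpha,\lambda):=E[\psi(Y;\lambda R^2)]-\frac{\alpha^2}{2\lambda\delta}.\tag{4}$$
Let $v>0$ be the unique solution of $E[vR^2/(1+vR^2)]=1/\delta$.

**Theorem 1.** *Under (1) and Assumption 1,*
$$\boxed{\mathcal R_n\to\sigma E\Big[\ell\big(\boldsymbol\beta^\top\boldsymbol U,\sqrt{1+\alpha^2R^2}\big)\Big]-(b+h)\sigma\phi(\kappa)}\qquad\textit{in probability, where}$$
$$\begin{cases}\textit{for ETO:}&\boldsymbol\beta=(\kappa,0,\dots,0)\textit{ and }\alpha^2=v,\\ \textit{for ILO and DPO:}&(\boldsymbol\beta,\alpha)\textit{ solves }\min_{\boldsymbol\beta\in\mathbb R^{k+1},\,\alpha\ge0}\ \sup_{\lambda>0}J(\boldsymbol\beta,\alpha,\lambda).\end{cases}$$

We denote the two limits by $\mathcal R_{\rm ETO}$ and $\mathcal R_{\rm ILO}$. For Gaussian features, the substitution $\mu=\sigma\beta$, $s=\sigma\sqrt{1+\alpha^2}$ recovers [1, Theorem 1].

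**Lemma 2.** *The min-max problem in Theorem 1 has a unique minimizer, and it has $\alpha>0$. Together with its maximizing $\lambda$, it is the only solution with $\alpha,\lambda>0$ of the deterministic equivalent (DE) optimality conditions (7a)–(7c) in Appendix A.*

## 4 Discriminating ETO vs ILO Analytically via DE Optimality Conditions

Call the features *balanced* if $E[\boldsymbol V\mid R]$ is constant. This holds whenever $k=0$, and whenever $R$ is constant.

**Theorem 3.** *Suppose (1) and Assumption 1 hold. Let $\delta>1$ and $b,h>0$ be arbitrary.*

*(a) For balanced features, $\mathcal R_{\rm ETO}<\mathcal R_{\rm ILO}$. This remains true if ILO is trained with any other fixed costs $b',h'>0$ and evaluated with $b,h$.*

*(b) For Gaussian features, write the limits as functions of $\delta$, and put*
$$t=\Phi^{-1}\Big(\frac{1+1/\delta}{2}\Big),\qquad \mathrm{eff}(\delta)=\frac{1}{\delta^2E[\min(Z^2,t^2)]}.$$
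*Then $1/\delta<\mathrm{eff}(\delta)<1$, and*
$$\boxed{\mathcal R_{\rm ILO}(\delta)\ \ge\ \mathcal R_{\rm ETO}\big(\mathrm{eff}(\delta)\,\delta\big)\ >\ \mathcal R_{\rm ETO}(\delta).}\tag{5}$$
*The first inequality is an equality if and only if $b=h$.*

Part (a) proves the dominance observed in [1], over the whole parameter range and for a larger class of features. It also shows that shifting the training quantile level, a remedy for under-coverage used in [6, 7], cannot close the gap for the unregularized fit. The proof shows that an ILO safety stock of $\sigma\mu$ forces $\alpha^2>(1+\mu^2/3)v$. An inflation of $v$ by the smaller factor $1+\mu^2/4$ already cancels any benefit from that safety stock.

Part (b) says that $\mathrm{eff}(\delta)$ is the smallest fraction of the data with which ETO matches ILO at all cost ratios. It is about $0.84$ at $\delta=2$ and $0.72$ at $\delta=5$. As $\delta\to\infty$ it tends to $2/\pi$, the classical efficiency of the median.

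Does correct specification alone guarantee that ETO wins? The next result shows that it does not, and gives the exact worst case.

**Theorem 4.** *Suppose (1) holds.*

*(a) Let $n\ge p+2$. Fix any training features whose design matrix, including the intercept, has full column rank, and any distribution for the test features. Break ties in (3) by the centroid of the solution set. Then, averaging over the training noise,*
$$\boxed{E[\mathcal R_n^{\rm ETO}]\le e^{\kappa^2/2}\,E[\mathcal R_n^{\rm ILO}]+\frac{(b+h)\sigma\phi(0)\kappa^2}{n-p}.}\tag{6}$$

*(b) For every $\delta>1$ and $b,h>0$, the supremum of $\mathcal R_{\rm ETO}/\mathcal R_{\rm ILO}$ over the laws satisfying Assumption 1 equals $e^{\kappa^2/2}$. It is approached with $k=1$ and three-point laws of $(V,R)$. The factor in (6) cannot be lowered, even if the last term is replaced by any $o(1)$ term.*

Thus ILO can win at every $\delta$ as soon as $b\ne h$. The factor is about $3.9$ at $\tau=0.95$ and $15$ at $\tau=0.99$. In the extremal examples, a rare segment with large features accounts for most of the regret. The bias of ILO supplies that segment with the right safety stock, while ETO uses $\sigma\kappa$ everywhere. These examples are stylized, and they concern the plug-in rule (2), not least squares with a feature-dependent safety stock.

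## A Deterministic Equivalent (DE) Optimality Conditions

By positive homogeneity, we take $\sigma=1$ and $b+h=1$ in all proofs. Write $\gamma=1/\delta$, $\bar\Phi=1-\Phi$, and $[y]_a^c=\min\{\max\{y,a\},c\}$. The function $\ell$ is positively homogeneous, with
$$\partial_\mu\ell=\Phi(\mu/s)-\tau,\qquad \partial_s\ell=\phi(\mu/s),\qquad \min_\mu\ell(\mu,s)=\ell(\kappa s,s)=s\phi(\kappa).$$

The almost surely unique maximizer in $\psi(Y;\lambda R^2)$ is $u=[Y/(\lambda R^2)]_{-b}^h$ when $R>0$, and $u=L'(Y)$ when $R=0$. The DE conditions are
$$E[u\boldsymbol U]=\boldsymbol 0,\tag{7a}$$
$$P(-\lambda R^2b<Y<\lambda R^2h)=\gamma,\tag{7b}$$
$$\lambda^2E[R^2u^2]=\gamma\alpha^2.\tag{7c}$$

**Proof of Lemma 2.** As in [14], we pass to a convex problem over random variables. Let $F=\sup_\lambda J$, and let $\|\cdot\|_{L^2}$ denote the $L^2$ norm. Exchanging the two suprema gives
$$F(\boldsymbol\beta,\alpha)=\sup_u\big\{E[uY]-\alpha\sqrt\gamma\,\|Ru\|_{L^2}\big\},\tag{8}$$
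where $u$ ranges over random variables with values in $[-b,h]$. Hence $F$ is convex and Lipschitz.

*Existence.* Define $F_\infty$ by deleting $Z_2$ from $Y$ in (8). It is continuous and positively homogeneous, and $|F-F_\infty|\le E|Z_2|$. We claim that $F_\infty>0$ away from the origin.

If $\alpha=0$, it equals $E[L(\boldsymbol\beta^\top\boldsymbol U)]>0$. If $\alpha>0$, take $u=c(Z_1/R)\mathbf 1\{|Z_1|<KR\}$ with $c=\min(b,h)/K$. This gives the value $c\alpha(A_K-\sqrt{\gamma A_K})$, where
$$A_K=E[Z_1^2;|Z_1|<KR]\uparrow P(R>0)>\gamma.$$
The value is positive for large $K$, which proves the claim. So $F$ is coercive and has a minimizer.

*First-order conditions.* For $\alpha,\lambda>0$, dominated convergence shows that $J$ is $C^1$, with
$$2\lambda^2\partial_\lambda J=\gamma\alpha^2-\lambda^2E[R^2u^2].$$
On $\{R>0\}$ we have $\lambda Ru=[Y/R]_{-\lambda Rb}^{\lambda Rh}$. Thus $\lambda^2E[R^2u^2]$ increases strictly in $\lambda$, from $0$ to
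$$E[Y^2/R^2;R>0]\ge\alpha^2P(R>0)>\gamma\alpha^2.$$
So (7c) determines a unique maximizing $\lambda$, which is continuous in $(\boldsymbol\beta,\alpha)$. By the envelope theorem,
$$\nabla_{\boldsymbol\beta}F=E[u\boldsymbol U],\qquad\partial_\alpha F=E[uRZ_1]-\gamma\alpha/\lambda=E[uRZ_1]-\sqrt\gamma\|Ru\|_{L^2}.$$
Gaussian integration by parts shows that $E[uRZ_1]$ is $\alpha/\lambda$ times the probability in (7b). The solutions of (7) are therefore exactly the minimizers with $\alpha>0$.

Now let $\alpha\downarrow0$ with $\boldsymbol\beta$ fixed. Then (7c) forces $\lambda\to0$, so $u\to u_0=L'(\boldsymbol\beta^\top\boldsymbol U-Z_2)$ almost surely. Hence $\partial_\alpha F\to-\sqrt\gamma\|Ru_0\|_{L^2}<0$, and no minimizer has $\alpha=0$.

*Uniqueness.* Let $(\boldsymbol\beta_j,\alpha_j)$, $j=1,2$, be minimizers, with associated variables $Y_j$. Take the $u$ attached to their midpoint. The affine function in braces in (8) lies below $F$ and equals $\min F$ at the midpoint. It therefore equals $F$ at both endpoints.

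Put $\lambda_j=\alpha_j\sqrt\gamma/\|Ru\|_{L^2}$. Then $(u,\lambda_j)$ attains the joint supremum defining $F(\boldsymbol\beta_j,\alpha_j)$, so $u$ is the maximizer in $\psi(Y_j;\lambda_jR^2)$ for both $j$. On $\{R>0\}$, this forces $Y_1/\lambda_1=Y_2/\lambda_2$ as affine functions of $(Z_1,Z_2)$. Comparing coefficients gives $\lambda_1=\lambda_2$, $\alpha_1=\alpha_2$ and $\boldsymbol\beta_1^\top\boldsymbol U=\boldsymbol\beta_2^\top\boldsymbol U$. On $\{R=0\}$, the last equality follows from $L'(Y_1)=L'(Y_2)$. Since $E[\boldsymbol U\boldsymbol U^\top]$ is nonsingular, $\boldsymbol\beta_1=\boldsymbol\beta_2$. ∎

## B The Convex Gaussian Min-max Theorem (CGMT)

### B.1 The Form Used Here

Let $S,T$ be compact sets, $A,B$ linear maps, and $Q$ a continuous function. Let $\mathbf G,\boldsymbol g,\boldsymbol\xi$ have independent standard normal entries, and put
$$\mathcal P=\min_{x\in S}\max_{u\in T}\{(Bu)^\top\mathbf GAx+Q(x,u)\},$$
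$$\mathcal A=\min_{x\in S}\max_{u\in T}\{\|Ax\|\boldsymbol g^\top Bu+\|Bu\|\boldsymbol\xi^\top Ax+Q(x,u)\}.$$
Then $P(\mathcal P<c)\le2P(\mathcal A\le c)$ for all $c$. If $S,T$ are convex and $Q$ is convex-concave, then also $P(\mathcal P>c)\le2P(\mathcal A\ge c)$.

For injective $A,B$, this is [12, Theorem 3] after a change of variables. In general, apply that case to $(Ax,\epsilon x)$ and $(Bu,\epsilon u)$, and let $\epsilon\downarrow0$.

### B.2 Application to Both Training Problems

Both training losses have the form $f(y)=\max_{u\in I}\{uy-\eta u^2/2\}$. For ILO, $(I,\eta)=([-b,h],0)$. For least squares, $(I,\eta)=(\mathbb R,1)$. Define $J_f$ and $F_f=\sup_\lambda J_f$ as before, using
$$\psi_f(y;\lambda)=\max_{u\in I}\{uy-(\eta+\lambda)u^2/2\}.$$

The error of an affine predictor can be written as $\boldsymbol\beta^\top\boldsymbol U+R\boldsymbol G^\top\boldsymbol d-\varepsilon$. In these coordinates, training minimizes
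$$P_n(\boldsymbol\beta,\boldsymbol d)=\frac1n\sum_{i=1}^nf(\boldsymbol\beta^\top\boldsymbol U_i+R_i\boldsymbol G_i^\top\boldsymbol d-\varepsilon_i).$$
An ordering rule with coordinates $(\boldsymbol\beta,\boldsymbol d)$ has regret
$$E\big[\ell\big(\boldsymbol\beta^\top\boldsymbol U,\sqrt{1+\|\boldsymbol d\|^2R^2}\big)\big]-\phi(\kappa),\tag{9}$$
which is Lipschitz in $(\boldsymbol\beta,\|\boldsymbol d\|)$.

**Lemma 5.** *Suppose $F_f$ has a unique minimizer $z^*=(\boldsymbol\beta^*,\alpha^*)$, and $\alpha^*>0$. Then $(\hat{\boldsymbol\beta},\|\hat{\boldsymbol d}\|)\to z^*$ in probability, uniformly over the minimizers of $P_n$.*

*Proof.* For a compact set $K$, let $\mathcal P(K)=\min\{P_n:(\boldsymbol\beta,\|\boldsymbol d\|)\in K\}$. Conditionally on $(\boldsymbol U_i,R_i,\varepsilon_i)_{i\le n}$, the quantity $n\mathcal P(K)$ has the form in B.1, with $A(\boldsymbol\beta,\boldsymbol d)=\boldsymbol d$ and $Bu=(R_iu_i)_i$. When $I=\mathbb R$, we restrict $u$ to a ball and let its radius grow. Both min-max values are eventually constant, so the comparison inequalities persist.

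In the auxiliary problem with $\|\boldsymbol d\|=\alpha$, the direction $-\boldsymbol\xi$ is optimal for all $u$ simultaneously. The auxiliary value divided by $n$ is therefore $\min_KF_n$. Here, with $Y_i=\boldsymbol\beta^\top\boldsymbol U_i+\alpha R_ig_i-\varepsilon_i$,
$$\begin{aligned}F_n(\boldsymbol\beta,\alpha)&=\frac1n\max_{u\in I^n}\Big\{\sum_i\big(u_iY_i-\eta u_i^2/2\big)-\alpha\|\boldsymbol\xi\|\|Bu\|\Big\}\\&=\sup_{\lambda>0}\Big\{\frac1n\sum_i\psi_f(Y_i;\lambda R_i^2)-\frac{\alpha^2\|\boldsymbol\xi\|^2}{2n\lambda}\Big\}.\end{aligned}$$

The average in the second line is monotone in $\lambda\in[0,\infty]$, and its pointwise limit $E[\psi_f(Y;\lambda R^2)]$ is bounded and continuous. The convergence is therefore uniform in $\lambda$. Moreover, $\|\boldsymbol\xi\|^2/n\to\gamma$, and $F_f$ is finite and convex, hence continuous, as a function of $\gamma>0$. Thus $F_n\to F_f$ pointwise in probability. The first line shows that $F_n$ is convex, so this convergence is uniform on compact subsets of $\{\alpha>0\}$ [15].

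Fix $r\in(0,\alpha^*)$. Let $K_0=\{\|\boldsymbol\beta\|\le C,\ 0\le\alpha\le C\}$ with $C>\|z^*\|+r$, and let $K_1=K_0\cap\{\|z-z^*\|\ge r\}$. Put
$$3\zeta=\min_{\|z-z^*\|=r}F_f(z)-F_f(z^*)>0.$$
By uniform convergence on this sphere and convexity, with probability tending to one,
$$\min_{K_0}F_n<F_f(z^*)+\zeta,\qquad\min_{K_1}F_n>F_f(z^*)+2\zeta.$$

The set of $(\boldsymbol\beta,\boldsymbol d)$ defined by $K_0$ is convex. So B.1 gives $\mathcal P(K_0)<\mathcal P(K_1)$ with probability tending to one. On this event, all minimizers over that set satisfy $\|(\boldsymbol\beta,\|\boldsymbol d\|)-z^*\|<r$. They are interior points, hence global minimizers. The set of global minimizers is convex and misses the boundary, so there are no others. ∎

## C Proof for Theorem 1

### C.1 ETO Part

For least squares,
$$J_f=E\Big[\frac{(\boldsymbol\beta^\top\boldsymbol U)^2+1+\alpha^2R^2}{2(1+\lambda R^2)}\Big]-\frac{\gamma\alpha^2}{2\lambda}.$$
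At $\lambda=v$ the terms in $\alpha^2$ cancel. Hence $F_f\ge(1-\gamma)/2$, with equality exactly when $\boldsymbol\beta=\boldsymbol 0$ and $v$ maximizes $J_f(\boldsymbol 0,\alpha,\cdot)$. The function
$$2\lambda^2\partial_\lambda J_f(\boldsymbol 0,\alpha,\lambda)=\gamma\alpha^2-E\Big[\frac{\lambda^2R^2(1+\alpha^2R^2)}{(1+\lambda R^2)^2}\Big]$$
decreases strictly in $\lambda$. At $\lambda=v$ it equals $(\alpha^2-v)E[vR^2/(1+vR^2)^2]$. So $(\boldsymbol 0,\sqrt v)$ is the unique minimizer, and Lemma 5 applies.

In particular, the set of least-squares solutions is bounded with probability tending to one. The design then has rank $p+1$, and $(n-p)\hat\sigma^2\sim\chi^2_{n-p-1}$ given the features. Thus $\hat\sigma\to1$ in probability. Adding $\hat\sigma\kappa$ to the intercept in (9) gives the ETO limit.

### C.2 ILO Part

Lemma 2 verifies the hypothesis of Lemma 5 for $f=L$, and (9) gives the limit. The same argument applies to training costs $b',h'$. These costs then appear in (7), while (9) is unchanged. ∎

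## D Proof for Theorem 3 (Balanced Features)

### D.1 Two Gaussian Inequalities

Let $\Gamma(y)=E[(Z-y)^+]=\phi(y)-y\bar\Phi(y)$. For finite $a<c$, put $C=[Z]_a^c$ and $M=E[C]$. Then
$$M=\Gamma(-a)-\Gamma(c),\qquad M-a=\int_a^c\bar\Phi,\qquad c-M=\int_a^c\Phi.\tag{10}$$

**Lemma 6.** *Let $W\sim\mathcal N(\mu,s^2)$, let $A<B$ be finite, and let $q=P(A<W<B)$. Then*
$$E\big[([W]_A^B)^2\big]>q^2(s^2+\mu^2/3).$$

*Proof.* Scale so that $s=1$. Then $[W]_A^B=\mu+C$, with $a=A-\mu$ and $c=B-\mu$. By reflection we may assume $a+c\ge0$, so that $M\ge0$.

Let $N=E[Z\mid a<Z<c]$. From $E[C-M]=0$ and (10),
$$\begin{aligned}q(N-M)&=\Phi(a)(M-a)-\bar\Phi(c)(c-M)\\&=\int_0^{c-a}\big\{\bar\Phi(-a)\bar\Phi(c-y)-\bar\Phi(c)\bar\Phi(-a-y)\big\}\,dy.\end{aligned}$$
Since $\bar\Phi$ is log-concave, $\bar\Phi(x-y)/\bar\Phi(x)$ is nondecreasing in $x$. As $c\ge-a$, the integrand is nonnegative. Thus $N\ge M\ge0$.

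Integration by parts gives $E[CZ]=q$ and $E[C(Z^2-1)]=qN$. Bessel's inequality then yields $\mathrm{Var}(C)>q^2(1+N^2/2)$. It is strict because $C$ is not a polynomial in $Z$. Therefore
$$E[(\mu+C)^2]>q^2\{1+M^2/2+(\mu+M)^2\}\ge q^2(1+\mu^2/3),$$
where the last step minimizes over $M$. ∎

**Lemma 7.** *For all $\mu\in\mathbb R$ and $x\ge0$,*
$$\ell\big(\mu,\sqrt{1+x(1+\mu^2/4)}\big)\ge\ell\big(\kappa,\sqrt{1+x}\big).$$

*Proof.* By reflection, assume $\kappa\ge0$. The cases $\kappa=0$ and $x=0$ follow from $\min_\mu\ell(\mu,s)=s\phi(\kappa)$. Otherwise, put
$$s=\sqrt{1+x},\qquad z=\kappa/s,\qquad\omega=(s-1)/2,\qquad\Delta=\Phi(\kappa)-\Phi(z).$$
We have $\kappa-z=2\omega z$, and $1-e^{-2y}\le2y/(1+y)$ for $y\ge0$. Hence
$$\Delta\le\phi(z)\int_0^{2\omega z}e^{-zy}\,dy\le\phi(z)\,\frac{2\omega z}{1+\omega z^2}.$$
This rearranges to $(\phi(z)-z\Delta)^2+\Delta^2/\omega\le\phi(z)^2$.

Let $S^2=s^2+x\mu^2/4$. Since $\omega\le x/4$, the Cauchy–Schwarz inequality gives
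$$s(\phi(z)-z\Delta)+\mu\Delta\le\sqrt{s^2+\omega\mu^2}\;\phi(z)\le S\phi(z).$$
Finally, $L(y)\ge uy$ for every $u\in[-b,h]$. Taking $u=L'(z+Z)$,
$$\ell(\mu,S)\ge E[L'(z+Z)(\mu+SZ)]=S\phi(z)-\mu\Delta\ge s(\phi(z)-z\Delta)=\ell(\kappa,s).\qquad∎$$

### D.2 Comparing the Limiting Regrets

Let $(\mu,\alpha,\lambda)$ solve (7) for $k=0$, with the given law of $R$ and the given training costs. The resulting $u$ depends only on $(R,Z_1,Z_2)$. Balance therefore gives $E[u\boldsymbol V]=E[u]E[\boldsymbol V]=\boldsymbol 0$. By Lemma 2, the full system has the solution $\boldsymbol\beta=(\mu,0,\dots,0)$, with the same $\alpha$ and $\lambda$.

Given $R>0$, the variable $\lambda R^2u$ is a clipped $\mathcal N(\mu,1+\alpha^2R^2)$ variable. Let $q_R$ be its conditional probability of not being clipped, and put
$$K_R=\frac{\alpha^2R^2}{1+\mu^2/3+\alpha^2R^2}.$$
Apply (7c), then Lemma 6, then Cauchy–Schwarz together with (7b). With all expectations taken over $\{R>0\}$,
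$$\gamma=E\Big[\frac{(\lambda R^2u)^2}{\alpha^2R^2}\Big]>E\Big[\frac{q_R^2}{K_R}\Big]\ge\frac{\gamma^2}{E[K_R]}.$$
Hence $E[K_R]>\gamma$. By the definition of $v$, this means $\alpha^2>(1+\mu^2/3)v$.

The function $\ell$ increases strictly in its second argument. So Lemma 7, with $x=vR^2$, gives
$$\ell\big(\mu,\sqrt{1+\alpha^2R^2}\big)\ge\ell\big(\kappa,\sqrt{1+vR^2}\big),$$
with strict inequality when $R>0$. Taking expectations proves part (a). ∎

## E Proof for Theorem 3 (Sharp Margin for Gaussian Features)

### E.1 Solving the DE Conditions

Write $Y=\mu-sZ$ with $s^2=1+\alpha^2$. Put $a=(\mu-\lambda h)/s$, $c=(\mu+\lambda b)/s$ and $x=-a$. In the notation of D.1, $\lambda u=\mu-sC$. Conditions (7) become
$$\mu=sM,\qquad\Phi(c)-\Phi(a)=\gamma,\qquad s^2=\frac{\gamma}{\gamma-\mathrm{Var}(C)}=\frac{\gamma}{x\Gamma(x)+c\Gamma(c)+M^2}.\tag{11}$$
The last equality uses $E[C^2]=\gamma-x\Gamma(x)-c\Gamma(c)$. Moreover, by (10),
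$$\tau=\frac{c-M}{c-a}=\frac1{c-a}\int_a^c\Phi.\tag{12}$$

By reflection, assume $\tau\ge1/2$, which means $|x|\le c$. With $\gamma$ fixed, parametrize these intervals by
$$\Phi(a)=\frac{1-\gamma}2+\vartheta,\qquad\Phi(c)=\frac{1+\gamma}2+\vartheta,\qquad0\le\vartheta<\frac{1-\gamma}2.$$
The value $\vartheta=0$ corresponds to $b=h$ and $x=c=t$. There, $s^2$ equals
$$s_0^2=\frac{\gamma}{2t\Gamma(t)}=\Big(1-\frac1{\mathrm{eff}(\delta)\delta}\Big)^{-1}.$$
Lemma 6 gives $\gamma^2<E[\min(Z^2,t^2)]=\gamma-2t\Gamma(t)<\gamma$, so $1/\delta<\mathrm{eff}(\delta)<1$. We will show that
$$s>s_0\ \text{ for }\vartheta>0,\qquad\text{and}\qquad M\le\kappa/s_0.\tag{13}$$

We use the Mills ratio $m=\bar\Phi/\phi$, which satisfies $m(y)+m(-y)=1/\phi(y)$. We also use the strictly log-convex function
$$g(y)=\frac{\Gamma(y)}{\phi(y)}=1-y\,m(y)=-m'(y)=\int_0^\infty r\,e^{-yr-r^2/2}\,dr.$$

### E.2 Skewed Costs Increase the Error of ILO

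Differentiating, and using $M=\Gamma(x)-\Gamma(c)$,
$$\begin{aligned}\frac12\frac{d}{d\vartheta}\mathrm{Var}(C)&=(c-M)m(c)-(x+M)m(x)\\&=\Gamma(x)\{m(-x)-m(c)\}-\Gamma(c)\{m(-c)-m(x)\}\\&=\int_0^{x+c}\{\Gamma(x)g(c-y)-\Gamma(c)g(x-y)\}\,dy.\end{aligned}$$
For $x<c$, the ratio $g(x-y)/g(c-y)$ increases strictly in $y$. The integral is therefore positive provided that the integrand is nonnegative at $y=x+c$. That condition reads $H(x)\ge H(c)$, where $H(y)=\Gamma(y)\Gamma(-y)/\phi(y)$.

To verify it, use $\phi(y+r)\phi(y-r')/\phi(y)=\phi(y+r-r')e^{-rr'}$ and substitute $d=r-r'$, $z=rr'$:
$$H(y)=\int_0^\infty\!\!\int_0^\infty rr'e^{-rr'}\phi(y+r-r')\,dr\,dr'=\int_{\mathbb R}\phi(y+d)\Big(\int_0^\infty\frac{ze^{-z}\,dz}{\sqrt{d^2+4z}}\Big)\mathrm dd.$$
Thus $H$ is the convolution of two even functions that decrease on $[0,\infty)$, and so it has the same property. Since $|x|\le c$, we get $H(x)\ge H(c)$. By (11), this proves the first claim in (13).

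### E.3 Bounding the Safety Stock of ILO

**1. A lower bound on $\kappa$.** Differentiate (12), integrate by parts, and apply the weighted AM–GM inequality:
$$\begin{aligned}\frac{d\tau}{d\vartheta}&=\frac1{c-a}\Big\{\frac{\Phi(c)-\tau}{\phi(c)}+\frac{\tau-\Phi(a)}{\phi(a)}\Big\}\\&=\frac1{c-a}\int_a^c\Big\{\frac{y-a}{c-a}\,\frac{\phi(y)}{\phi(c)}+\frac{c-y}{c-a}\,\frac{\phi(y)}{\phi(a)}\Big\}dy\ \ge\ \frac1{c-a}\int_a^ce^{(y-a)(c-y)/2}\,dy.\end{aligned}$$
The last average depends only on $c-a$ and increases with it. The interval $[-t,t]$ is the shortest one of Gaussian mass $\gamma$, so $c-a\ge2t$. The average is therefore at least
$$\rho:=\int_0^1e^{t^2(1-y^2)/2}\,dy=\frac{\gamma}{2t\phi(t)}.$$
Hence $\tau\ge\frac12+\rho\vartheta$. Since $\rho\ge1$ and $\Phi^{-1}$ is convex on $[\frac12,1)$,
$$\kappa\ge\rho\kappa_0,\qquad\text{where }\kappa_0=\Phi^{-1}(\tfrac12+\vartheta).$$

**2. Comparing $\kappa_0$ with $M$.** Let $\tilde m=m\circ\bar\Phi^{-1}$, which is the derivative of $\Gamma\circ\bar\Phi^{-1}$. Then
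$$\kappa_0=\Gamma(-\kappa_0)-\Gamma(\kappa_0)=\int_{1/2-\vartheta}^{1/2+\vartheta}\tilde m(r)\,dr,\qquad M=\int_{1/2-\vartheta}^{1/2+\vartheta}\tilde m(r-\gamma/2)\,dr.$$
At $r=\bar\Phi(y)$ we have $(\log\tilde m)'(r)=\nu(y)/\phi(y)$, where $\nu(y)=1/m(y)-y>0$.

Sampford [16] proved that the normal hazard rate $1/m$ has a positive second derivative on $\mathbb R$. Equivalently, $2\nu^2+y\nu>1$. Therefore
$$\nu(y)>\frac{\sqrt{y^2+8}-y}4=\frac{e^{-\operatorname{arsinh}(y/\sqrt8)}}{\sqrt2},$$
and so
$$\frac{\nu(y)}{\phi(y)}>\sqrt\pi\,e^{y^2/2-|y|/\sqrt8}\ge\sqrt\pi\,e^{-1/16}>\frac\pi2.$$
It follows that $\kappa_0\ge e^{\pi\gamma/4}M$.

**3. A one-variable inequality.** We now have $\kappa\ge\rho e^{\pi\gamma/4}M$, while $s_0^2=\rho/g(t)$. It remains to show that $\rho\,g(t)\,e^{\pi\gamma/2}\ge1$.

Jensen's inequality gives $\rho\ge e^{t^2/3}$. Applied to the density $re^{-r^2/2}$, it also gives $g(t)\ge e^{-t\sqrt{\pi/2}}$. So it suffices that
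$$\frac{t^2}3-t\sqrt{\frac\pi2}+\frac{\pi\gamma}2\ge0.$$
The first two terms sum to at least $-3\pi/8$, which settles the case $\gamma\ge3/4$. If $\gamma<3/4$, then $t<3/2$. Since
$$\frac{\pi\gamma}2=\sqrt{\frac\pi2}\int_0^te^{-y^2/2}dy\ge\sqrt{\frac\pi2}\Big(t-\frac{t^3}6\Big),$$
the left side is at least $t^2(2-t\sqrt{\pi/2})/6\ge0$. This proves the second claim in (13).

### E.4 Comparing the Limiting Regrets

The function $\ell(\cdot,1)$ is positive and decreases on $(-\infty,\kappa]$. By (13), and since $\kappa/s_0\le\kappa$,
$$\ell(\mu,s)=s\,\ell(M,1)\ge s_0\,\ell(\kappa/s_0,1)=\ell(\kappa,s_0),$$
with equality exactly when $\vartheta=0$. The right side is the limiting cost of ETO at the ratio $\mathrm{eff}(\delta)\delta$. Since $\mathcal R_{\rm ETO}$ decreases strictly in $\delta$, (5) follows. ∎

## F Proof for Theorem 4

### F.1 The Finite-Sample Bound

The lower bound on ILO below is the classical equivariance argument; see [11] for equivariance in the newsvendor setting.

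Let $\mathbf X$ be the design matrix, including the intercept. Adding $\mathbf X\boldsymbol c$ to the demands adds $\boldsymbol c$ to the ILO coefficients. These coefficients therefore equal the least-squares coefficients plus a function of the least-squares residuals. Under Gaussian noise, the residuals are independent of the least-squares coefficients.

Fix a test vector $\boldsymbol x$, including its intercept entry, and put $s^2=1+\boldsymbol x^\top(\mathbf X^\top\mathbf X)^{-1}\boldsymbol x$. The decision errors of ILO and ETO at $\boldsymbol x$ are $W+sZ$ and $\kappa\hat\sigma+sZ$, where $(W,\hat\sigma)$ is independent of $Z$. The expected regret of ILO at $\boldsymbol x$ is thus at least $(s-1)\phi(\kappa)$.

For ETO, the bounds $\partial_s\ell\le\phi(0)$ and $\partial_\mu^2\ell(\mu,1)\le\phi(0)$ give
$$E[\ell(\kappa\hat\sigma,s)]-\phi(\kappa)\le(s-1)\phi(0)+\tfrac12\phi(0)\kappa^2E[(\hat\sigma-1)^2].$$
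Since $(n-p)\hat\sigma^2\sim\chi^2_{n-p-1}$,
$$E[(\hat\sigma-1)^2]\le E[(\hat\sigma^2-1)^2]\le\frac2{n-p}.$$
Finally, $\phi(0)/\phi(\kappa)=e^{\kappa^2/2}$. Averaging over $\boldsymbol x$ proves (6).

### F.2 Passing to the Limit

Under Assumption 1, repeat the lower bound in the proof of Lemma 5 with $f=L$, the noise deleted, and $K=\{\|\boldsymbol\beta\|^2+\alpha^2=1,\ \alpha\ge0\}$. The functions $F_n$ have Lipschitz constants that are bounded in probability. They therefore converge uniformly on $K$ to the function $F_\infty$ of Appendix A, which is positive there.

Consequently, there are $c_0>0$ and events $\mathcal E_n$, determined by the features, such that $P(\mathcal E_n)\to1$ and, on $\mathcal E_n$,
$$\frac1n\sum_iL(\boldsymbol\beta^\top\boldsymbol U_i+R_i\boldsymbol G_i^\top\boldsymbol d)\ge c_0\|(\boldsymbol\beta,\boldsymbol d)\|\qquad\text{for all }(\boldsymbol\beta,\boldsymbol d).$$
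On $\mathcal E_n$ the design has full rank. Subadditivity of $L$ and optimality of the ILO solution give
$$c_0\|(\hat{\boldsymbol\beta},\hat{\boldsymbol d})\|\le\frac1n\sum_i\{L(-\varepsilon_i)+L(\varepsilon_i)\}=\frac1n\sum_i|\varepsilon_i|.$$

By (9), $\mathcal R_n^{\rm ILO}\mathbf 1_{\mathcal E_n}$ is bounded in $L^2$, so its mean tends to $\mathcal R_{\rm ILO}$. Fatou's lemma gives $\liminf E[\mathcal R_n^{\rm ETO}\mathbf 1_{\mathcal E_n}]\ge\mathcal R_{\rm ETO}$. Any bound of the form (6) with an $o(1)$ remainder thus passes to the limits with the same factor. In particular, $\mathcal R_{\rm ETO}\le e^{\kappa^2/2}\mathcal R_{\rm ILO}$. It remains to show that this ratio can be approached.

### F.3 The Extremal Features

**1. Gaussian features near interpolation.** For $\gamma_1\in(\gamma,1)$, let $(\mu_1,\alpha_1,\lambda_1)$ solve (7) for Gaussian features, with $\gamma_1$ in place of $\gamma$. Put $v_1=\gamma_1/(1-\gamma_1)$.

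As $\gamma_1\uparrow1$, both $x$ and $c$ in (11) tend to infinity, because $\bar\Phi(x)+\bar\Phi(c)=1-\gamma_1$. Since $y\Gamma(y)/\bar\Phi(y)\to1$ as $y\to\infty$, we obtain $M=o(1-\gamma_1)$ and $s^2(1-\gamma_1)\to1$. Hence
$$\mu_1\to0,\qquad\alpha_1^2/v_1\to1.\tag{14}$$
Fix $\gamma_1$ close to $1$. If $\kappa\neq0$, take it close enough that $\mu_1\ne\kappa$.

**2. Two segments.** Let $(V,R)=(1,1)$ with probability $\gamma/\gamma_1$, and $(V,R)=(0,0)$ otherwise. This law satisfies Assumption 1, and $v=v_1$. Because $E[L'(\kappa-Z_2)]=0$, conditions (7) are solved by
$$\boldsymbol\beta=(\kappa,\ \mu_1-\kappa),\qquad\alpha=\alpha_1,\qquad\lambda=\lambda_1.$$

**3. A rare third segment.** Put $\omega=\kappa\alpha_1/(\mu_1-\kappa)$, with $\omega=0$ if $\kappa=0$. With probability $1-\epsilon$, draw $(V,R)$ from the two-segment law. With probability $\epsilon$, set $(V,R)=\epsilon^{-2}(\omega,1)$. Assumption 1 holds for every fixed $\epsilon\in(0,1)$.

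Since $0\le\psi(y;\lambda)\le y^2/(2\lambda)$, the third segment contributes between $0$ and $C_1\epsilon/\lambda$ to $J$. Here $C_1$ depends on $(\boldsymbol\beta,\alpha,\omega)$, but not on $\epsilon$ or $\lambda$. For $\alpha>0$, this is bounded by the effect of an $O(\epsilon)$ change in $\gamma$. Reweighting the other two segments changes $J$ by $O(\epsilon)$, uniformly in $\lambda$.

As $\epsilon\downarrow0$, the function $F$ therefore converges pointwise on $\{\alpha>0\}$ to its two-segment version. By convexity and Lemma 2, its minimizer converges to the one in Step 2. Likewise $v\to v_1$, because the integrand defining $v$ is bounded.

The first two segments contribute $O(1)$ to each limiting regret. For the third, homogeneity of $\ell$ gives
$$\epsilon\,\mathcal R_{\rm ETO}\to\ell(0,\sqrt{v_1})=\sqrt{v_1}\,\phi(0),$$
$$\epsilon\,\mathcal R_{\rm ILO}\to\ell\big((\mu_1-\kappa)\omega,\alpha_1\big)=\ell(\kappa\alpha_1,\alpha_1)=\alpha_1\phi(\kappa).$$
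The ratio tends to $e^{\kappa^2/2}\sqrt{v_1}/\alpha_1$. By (14), this tends to $e^{\kappa^2/2}$ as $\gamma_1\uparrow1$, which completes the proof of part (b). ∎
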